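# On the Accuracy and Cost of Neighbourhood Cross Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood showed that, for a quadratically penalized regression with $n$ data and $p$ coefficients, a general leave-out-neighbourhood cross validation score can be approximated to within $O(p^3/n^2)$ per datum, and differentiated, in $O(np^2)$ operations. Here a simpler proof is given. Once the coefficients are transformed to make the penalized Hessian the identity, the accuracy follows from one contraction estimate and the cost from one thin QR factorization per fold. Neither convexity nor Cholesky downdating is needed. Several linear predictors, indefinite Hessians and large folds require no separate treatment in the cost argument. Under the usual eigenvalue condition for B-splines the error improves to $O(p^2/n^2)$, and an example shows that this rate is sharp.

## 1 Introduction

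This paper gives a short proof of the central result of Wood [14] on *neighbourhood cross validation* (NCV). That result says that replacing each leave-out refit by one Newton step gives an accurate criterion, whose value and derivatives cost no more, to leading order, than one model fit. The first contribution is to obtain both halves of this statement from a single change of coordinates. The second is a by-product: a finite sample error bound that improves the known rate. Wood's variance estimator for autocorrelated data is a separate matter, not considered here.

One-step deletion formulae go back at least to Pregibon [9], and were extended to clusters in [10]. Their accuracy is studied in [2, 5, 11, 13]. The short arguments of [5, 13] assume that the leave-out objective is strongly convex everywhere, which fails for common location-scale and extreme value likelihoods. Rubinstein and Hopkins [12] remove this assumption, and theirs is the closest result to the lemma below. It holds in any ellipsoidal norm, with a local curvature bound and a bound on the change in the Hessian as hypotheses.

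Wood appeals instead to the quadratic convergence of Newton's method. This presumes that the full fit is close enough to each refit, and that the convergence constant stays bounded as $p$ grows. For the cost he downdates a Cholesky factor by Givens and hyperbolic rotations, splits multi-predictor Hessians into signed rank one terms by a two pass algorithm, and falls back on the Woodbury identity when a downdate fails. All of these steps can be dropped.

Let each of $n$ data depend on $p\le n$ coefficients, $\beta$, through a fixed number, $K$, of linear predictors $X_i\beta$, where $X_i$ is $K\times p$. Write the loss for datum $i$ as $\mathcal D_i(X_i\beta)$, with the response and any link functions absorbed in $\mathcal D_i$. Then $K=1$ covers generalized additive models and smoothed quantile regression, and $K>1$ covers distributional regression, with or without shared terms. The fit, $\hat\beta$, is a local minimizer of

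$$
F(\beta)=\sum_{i=1}^n \mathcal D_i(X_i\beta)+\sum_j\lambda_j\beta^{\mathsf T}S_j\beta \tag{1}
$$

at which the Hessian, $H$, is positive definite.

Fold $k=1,\ldots,m$ omits a non-empty set of data, $\alpha(k)$, and predicts a set $\delta(k)$. Let $F_k$ be (1) without the terms in $\alpha(k)$, and let $\hat\beta^{-k}$ minimize it. The NCV criterion is

$$
V=\sum_{k=1}^m\sum_{i\in\delta(k)}\mathcal D_i(X_i\hat\beta^{-k}). \tag{2}
$$

If $F_k$ is not convex then $\hat\beta^{-k}$ means the local minimizer next to $\hat\beta$, as it implicitly does in [14]. The lemma below shows that this exists and identifies it.

Section 2 states and proves the result, dealing in turn with accuracy, cost and derivatives. Section 3 gives an example attaining the improved rate, and the appendix discusses the conditions.

## 2 Computing the criterion by Newton steps

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $A\preceq B$ means that $B-A$ is positive semi-definite. Let $u_i$ and $W_i$ be the gradient and Hessian of $\mathcal D_i$ at $X_i\hat\beta$. No sign condition is placed on $W_i$. At $\hat\beta$, the function $F_k$ has gradient $-g_k$ and Hessian $H_k$, where

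$$
g_k=\sum_{i\in\alpha(k)}X_i^{\mathsf T}u_i,\qquad H_k=H-\sum_{i\in\alpha(k)}X_i^{\mathsf T}W_iX_i .
$$

One Newton step therefore leads to

$$
\tilde\beta^{-k}=\hat\beta+\Delta_k,\qquad \Delta_k=H_k^{-1}g_k. \tag{3}
$$

Let $\tilde V$ be (2) with $\tilde\beta^{-k}$ in place of $\hat\beta^{-k}$.

For the accuracy statements, *regularity* of the loss means that $\mathcal D_i$ is three times continuously differentiable on the closed unit ball about $X_i\hat\beta$. Let $b_i>0$ bound the norms of its first three derivatives there. Any other fixed radius can be reduced to 1 by rescaling the predictors.

The B-spline sieve setting of [14] is then as follows, with all bounds uniform in $i$ and $k$ as $n\to\infty$.

- **C1.** $m=O(n)$, while $|\alpha(k)|$, $|\delta(k)|$ and $b_i$ are $O(1)$.
- **C2.** Each $X_i$ has $O(1)$ non-zero entries, each of size $O(1)$.
- **C3.** The entries of $H^{-1}$ are $O(p/n)$.

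Wood's premises that the data are shared evenly between basis functions, and that the inverse Hessian is $O(p/n)$, can also be read in the stronger sense usual for splines [16]. Let $X$ be the matrix formed by stacking the $X_i$.

- **C4.** $\|H^{-1}\|=O(p/n)$, and each column of $X$ has $O(n/p)$ non-zero entries.

Both readings are covered.

**Theorem.**

**(a)** *Assume C1–C3 and $p^2/n\to0$. For large $n$, every $H_k$ is positive definite and every $\hat\beta^{-k}$ exists, with $\|\hat\beta^{-k}-\hat\beta\|=O(p^{3/2}/n)$. Both $|\tilde V-V|/n$ and the entries of $\tilde\beta^{-k}-\hat\beta^{-k}$ are $O(p^3/n^2)$.*

**(b)** *If C4 also holds then $p/n\to0$ suffices in (a), and both $|\tilde V-V|/n$ and $\|\tilde\beta^{-k}-\hat\beta^{-k}\|$ are $O(p^2/n^2)$.*

**(c)** *Drop C1–C4, and assume only that $\sum_k(|\alpha(k)|+|\delta(k)|)=O(n)$. Given the fit, $O(np^2)$ operations determine which $H_k$ are positive definite. If the $H_k$ are non-singular, whether definite or not, then $\tilde V$ and its exact derivative with respect to any hyperparameter also cost $O(np^2)$.*

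Part (c) includes cross validation with a few large folds. The hyperparameter may belong to the penalty or to the loss. As usual, (c) supposes that each $\mathcal D_i$ is three times continuously differentiable in predictors and hyperparameter wherever it is evaluated, and that each such derivative costs $O(1)$.

Wood also states the coefficient error as $O(p^3/n^2)$ in Euclidean norm. Part (b) improves on this. Without C4 it follows immediately from (a), under his further assumption that $\|\tilde\beta^{-k}-\hat\beta^{-k}\|\le M\|\hat\beta-\hat\beta^{-k}\|^2$ with $M$ bounded.

The whole proof uses one reparameterization. Take the Cholesky factorization $H=R^{\mathsf T}R$, and replace $\beta$, $X_i$ and $S_j$ by $R\beta$, $X_iR^{-1}$ and $R^{-\mathsf T}S_jR^{-1}$. The step (3) transforms in the same way as $\beta$, so all linear predictors, and hence $V$ and $\tilde V$, are unchanged. In these *standardized coordinates* $H=I$, and the Euclidean norm equals $\|v\|_H=(v^{\mathsf T}Hv)^{1/2}$ in the original ones.

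### 2.1 Accuracy of the step

Define

$$
h=\max_i\|X_iH^{-1}X_i^{\mathsf T}\|,\qquad a_k=\sum_{i\in\alpha(k)}b_i,
$$

and let $\kappa\ge1$ be any number for which $\sum_i b_iX_i^{\mathsf T}X_i\preceq\kappa H$. These quantities are unaffected by standardization. The idea is that the Newton step is the first iterate of a contraction whose fixed point is the refit. The contraction is the classical chord iteration [8], and measuring it in the Hessian's own norm is borrowed from self-concordant analysis [7, 1].

**Lemma.** *If $16\kappa a_kh\le1$ then $H_k$ is positive definite, and the ball $\|\beta-\hat\beta\|_H\le4a_k\sqrt h$ contains $\tilde\beta^{-k}$ and exactly one stationary point, $\hat\beta^{-k}$, of $F_k$. This point is a strict local minimizer, and so is the global minimizer if $F_k$ is convex. Moreover*

$$
\|\tilde\beta^{-k}-\hat\beta^{-k}\|_H\le32\,\kappa a_k^2h^{3/2}.
$$

*Proof.* Use standardized coordinates, so that $\|X_i\|\le\sqrt h$, and write $a=a_k$ and $r=4a\sqrt h$. Then $\|g_k\|\le a\sqrt h$ and $\|I-H_k\|\le ah\le1/2$. Hence $H_k\succeq I/2$ and $\|\Delta_k\|\le r/2$.

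If $\|d\|\le r$ then $\|X_id\|\le4ah\le1$. Moving from $\hat\beta$ to $\hat\beta+d$ therefore changes the Hessian of $\mathcal D_i$ by at most $4ahb_i$ in norm. The Hessian of the penalty does not change, so for every unit vector $v$,

$$
\left|v^{\mathsf T}\{\nabla^2F_k(\hat\beta+d)-H_k\}v\right|\le4ah\sum_ib_i\|X_iv\|^2\le4\kappa ah\le\tfrac14. \tag{4}
$$

On the ball $\|d\|\le r$, put

$$
T(d)=d-H_k^{-1}\nabla F_k(\hat\beta+d).
$$

Then $T(0)=\Delta_k$. By (4) the Jacobian of $T$, which is $H_k^{-1}\{H_k-\nabla^2F_k(\hat\beta+d)\}$, has norm at most $8\kappa ah\le1/2$. So $\|T(d)\|\le r/2+r/2$, and $T$ is a contraction of the ball into itself. Its unique fixed point, $d^*$, gives the unique stationary point $\hat\beta^{-k}=\hat\beta+d^*$, at which $\nabla^2F_k\succeq I/4$ by (4). Finally,

$$
\|d^*-\Delta_k\|=\|T(d^*)-T(0)\|\le8\kappa ah\,r=32\,\kappa a^2h^{3/2}.\qquad\square
$$

Now return to the original coordinates, and suppose that the lemma applies to every fold. Both $X_i\tilde\beta^{-k}$ and $X_i\hat\beta^{-k}$ lie in the unit ball on which $\mathcal D_i$ has Lipschitz constant $b_i$. Since $\|X_iv\|\le\sqrt h\,\|v\|_H$,

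$$
|\tilde V-V|\le32\,\kappa h^2\sum_k a_k^2\sum_{i\in\delta(k)}b_i. \tag{5}
$$

*Proof of (a) and (b).* C1–C3 give $a_k=O(1)$ and $h=O(p/n)$, so the lemma applies for large $n$ provided that $\kappa p/n\to0$. By Cauchy–Schwarz and C3, each entry of a vector $v$ is $O(\sqrt{p/n})\,\|v\|_H$. Under C4 the same bound holds for $\|v\|$.

The entries of $\hat\beta^{-k}-\hat\beta$ are therefore $O(p/n)$, and its norm is $O(p^{3/2}/n)$. By the lemma and (5), the errors in (a) and (b) are all $O(\kappa p^2/n^2)$. It remains to choose $\kappa$.

For (a), $X_i^{\mathsf T}X_i\preceq hH$, so we may take $\kappa=1+h\sum_ib_i=O(p)$.

For (b), $\|X\|^2$ is at most the product of the largest absolute row and column sums of $X$, which is $O(n/p)$. As $X^{\mathsf T}X\preceq\|X\|^2\|H^{-1}\|H$ and the $b_i$ are bounded, we may take $\kappa=O(1)$. $\square$

### 2.2 Solving with the leave-out Hessian

Standardizing costs $O(np^2)$. After it, each $H_k$ differs from the identity only on the span of the omitted rows, so it is enough to work in that subspace. Reductions of this kind are familiar in deletion diagnostics [9, 10, 11], and Liu and Rue [6] use a related one for latent Gaussian models. The orthogonal form below needs no rank or sign assumptions.

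Let $Z$ stack the standardized $X_i$ for $i\in\alpha(k)$, and let $W$ be the block diagonal matrix of the corresponding $W_i$. Put $q=\min(p,K|\alpha(k)|)$. Householder QR gives $Z^{\mathsf T}=QU$, where $Q$ has $q$ orthonormal columns, in $O(|\alpha(k)|pq)$ operations, whatever the rank of $Z$ [4, §5.2]. Then

$$
H_k=I-Z^{\mathsf T}WZ=(I-QQ^{\mathsf T})+QCQ^{\mathsf T},\qquad C=I_q-UWU^{\mathsf T}.
$$

So $H_k$ acts as $C$ on the range of $Q$, and as the identity on its orthogonal complement. It is positive definite, or non-singular, exactly when $C$ is, and in the non-singular case

$$
H_k^{-1}=(I-QQ^{\mathsf T})+QC^{-1}Q^{\mathsf T}. \tag{6}
$$

Forming $C$ costs $O(|\alpha(k)|q^2)$. Testing it for positive definiteness and inverting it cost $O(q^3)$, by an attempted Cholesky factorization and by Gaussian elimination with pivoting. As $q\le p$ and $q\le K|\alpha(k)|$, the work so far is $O(|\alpha(k)|p^2)$.

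Each application of (6) to a vector then costs $O(pq)$. Forming $g_k$ and the required predictions costs $O\{(|\alpha(k)|+|\delta(k)|)p\}$. Summing over folds gives the definiteness tests and $\tilde V$ in $O(np^2)$ operations.

### 2.3 Derivatives of the criterion

This step is essentially Wood's, with (6) as the solver; see also [3] for the leave-one-out case. Let a prime denote the total derivative with respect to a hyperparameter $\rho$, such as $\log\lambda_j$. Hold $R$ at its current value, so that standardization is a fixed linear reparameterization.

The implicit function theorem makes $\hat\beta$ differentiable in $\rho$. Differentiating $\nabla F(\hat\beta)=0$ and $H_k\Delta_k=g_k$ gives

$$
H\hat\beta'=-\frac{\partial\nabla F}{\partial\rho},\qquad
H_k\Delta_k'=\sum_{i\in\alpha(k)}X_i^{\mathsf T}(u_i'+W_i'X_i\Delta_k)-H'\Delta_k .
$$

The first equation yields $\hat\beta'$, the chain rule yields all the $u_i'$ and $W_i'$, and then

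$$
H'=\sum_iX_i^{\mathsf T}W_i'X_i+2\sum_j\lambda_j'S_j .
$$

These are computed once, in $O(np^2)$ operations. For each fold, the right hand side of the second equation costs $O(|\alpha(k)|p+p^2)$, and (6) solves it in $O(pq)$. Finally,

$$
\tilde V'=\sum_k\sum_{i\in\delta(k)}\left\{\nabla\mathcal D_i^{\mathsf T}X_i(\hat\beta'+\Delta_k')+\frac{\partial\mathcal D_i}{\partial\rho}\right\},
$$

with the derivatives of $\mathcal D_i$ evaluated at $X_i\tilde\beta^{-k}$. This adds $O(|\delta(k)|p)$ per fold. Since $m\le\sum_k|\alpha(k)|=O(n)$, the total is $O(np^2)$, which completes the proof of (c). $\square$

## 3 Example

The rate in (b) cannot be improved. Take an unpenalized Poisson model, $\mathcal D_i(\eta)=e^\eta-y_i\eta$, whose basis consists of the indicators of $p$ bins, that is, B-splines of degree zero. Let each bin hold $s=n/p$ data, one third equal to 3 and the rest to 0, and let $s\to\infty$. Then $\hat\beta=0$ and $H=sI$, and C1–C4 hold for leave-one-out cross validation.

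On omitting $y_i$, the Newton step moves the coefficient of its bin to $t_i=(1-y_i)/(s-1)$. The exact refit moves it to $\log(1+t_i)$. The coefficient error is thus $t_i^2/2+O(s^{-3})$, and

$$
\mathcal D_i(t_i)-\mathcal D_i\{\log(1+t_i)\}=\frac{(1-y_i)^3}{2(s-1)^2}+O(s^{-3}).
$$

The mean of $(1-y_i)^3$ is $-2$, so $(\tilde V-V)/n\sim-p^2/n^2$.

## 4 Conclusions

In standardized coordinates each leave-out Hessian differs from the identity by a matrix whose norm and rank are controlled by the size of the fold. Small norm gives the accuracy of one-step NCV, and low rank gives its cost. For bounded folds each step costs only $O(p)$ after standardization, against $O(p^2)$ by downdating. These are operation counts in exact arithmetic, and no claim is made about timings or rounding error.

As in [14], the accuracy rates concern small folds and predictors away from the boundary of the loss's domain. Near that boundary a step can make the loss infinite, a practical difficulty examined by Youngman [15]. Wood's quadratic surrogate for that situation, like his robust criteria, depends on the steps only through the $X_i\Delta_k$, so sections 2.2 and 2.3 compute it at the same cost.

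## Appendix: the conditions

**Full or leave-out Hessian.** Wood places the $O(p/n)$ bound on $H_k^{-1}$ rather than $H^{-1}$. Suppose that it holds for some positive definite $H_k$, and that $p/n\to0$. Then C2 gives $X_i^{\mathsf T}X_i\preceq O(p/n)H_k$, and C1 gives $H\succeq\{1-O(p/n)\}H_k$. So $H^{-1}\preceq2H_k^{-1}$ for large $n$. This transfers the bound to the norm or the diagonal of $H^{-1}$, according to the reading chosen. The diagonal of a positive definite matrix bounds its other entries.

**Unbounded derivatives.** For Gaussian or Poisson responses the $b_i$ are random and not uniformly bounded. Replace that part of C1 by $\sup_i\mathbb E\,b_i^3=O(1)$, and let C3 hold in probability. Then $\sum_ib_i=O_p(n)$, so $\kappa=O_p(p)$, while $\max_ib_i\le(\sum_ib_i^3)^{1/3}=O_p(n^{1/3})$.

The condition of the lemma therefore holds for all folds, with probability tending to one, if $p=o(n^{1/3})$. This includes Wood's $p\propto n^{1/5}$. The double sum in (5) consists of $O(n)$ products of three $b_i$, each with bounded mean by Hölder's inequality. Hence $|\tilde V-V|/n=O_p(p^3/n^2)$. Independence is not used, so the data may be autocorrelated.
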